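\documentclass[aip,amsmath,amssymb,preprint]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{A Short Proof of Feedback Approximation for Stochastic
Reaction-Diffusion Equations with Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Stannat, Vogler and Wessels states that the optimal cost for a stochastic reaction-diffusion equation with additive noise can be approached within any ansatz space that approximates the finitely based versions of an optimal feedback uniformly on bounded sets, subject to linear growth bounds. We give a short, self-contained proof. We assume that the optimal feedback is continuous with linear growth, that its closed loop equation has a pathwise unique solution, and that the costs grow at most quadratically. The reaction term satisfies a one-sided bound and has growth of order at most $1+2/d$ in dimension $d$. The proof uses one energy estimate for a fixed noise path, the compactness of the solution operator of the heat equation, and one application of Prokhorov's theorem. Under Lipschitz assumptions, the same energy method gives their convergence rate for controls with values in the approximating subspace.
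\end{abstract}

\maketitle

\begin{quotation}
A feedback law for a noisy reaction-diffusion system reads an entire spatial profile, whereas a neural network reads finitely many numbers. If the optimal law is continuous, grows at most linearly and determines the controlled motion uniquely, this restriction is known to cost arbitrarily little. Here we explain why with few tools. Additive noise can be subtracted, so the estimates can be made for one realization at a time. The error of the network then acts as a small external force, and diffusion confines the resulting trajectories to a compact set. Uniqueness identifies their limit as the optimal trajectory.
\end{quotation}

\section{Introduction}

Let $T>0$ and let $\Lambda\subset\mathbb{R}^d$ be a bounded Lipschitz domain. In $H:=L^2(\Lambda)$, with norm $\|\cdot\|$, we study the controlled equation
\begin{equation}\label{state}
\dd u^{\g}_t=[\Delta u^{\g}_t+\F(u^{\g}_t)+\g_t]\dd t+\sigma\dd W_t,
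\qquad u^{\g}_0=u_0\in H .
\end{equation}
The Laplacian carries Neumann boundary conditions, and $\F(v)(x):=f(v(x))$ for a reaction term $f:\mathbb{R}\to\mathbb{R}$. The process $W$ is a cylindrical Wiener process on $H$, and $\sigma$ is Hilbert-Schmidt. Given $\nu\geq0$, the task is to minimize
\begin{equation}\label{cost}
\begin{split}
J(\g)&:=\E\, j(u^{\g},\g),\\
j(v,g)&:=\int_0^T\!\Big(\int_\Lambda l(t,x,v_t(x))\dd x+\frac{\nu}{2}\|g_t\|^2\Big)\dd t
+\int_\Lambda\varphi(x,v_T(x))\dd x .
\end{split}
\end{equation}

Stannat, Vogler and Wessels\cite{SVW} approximate an optimal feedback $G^*$ in two stages. They replace it by a finitely based function $G^n$, and then replace $G^n$ by elements $G^{n,m}$ of an ansatz space, such as neural networks. Their main result (Theorem 4 there) says that the ansatz space reaches the optimal cost in the limit. A second result (Theorem 5 there) gives a rate when $G^*$ is Lipschitz continuous. The proofs are deferred to a 38-page article of Stannat and Vogler\cite{SV}. Related results in other settings concern mean field control\cite{CL}, finite dimensional diffusions\cite{PY,BCSW}, and feedbacks obtained from approximate solutions of Hamilton-Jacobi-Bellman equations on Hilbert spaces\cite{CFHS}.

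The difficulty in the main result is the double limit $G^{n,m}\to G^n\to G^*$. Since $G^n$ is merely continuous, its closed loop equation need not be well posed. Moreover, the growth constants of $G^{n,m}$ may be unbounded in $n$. The usual tool for limits of this kind is the stochastic compactness method\cite{FG,DPZ}, which requires moment and time regularity estimates, Skorokhod's representation theorem and an identification of the limiting martingale.

We take only one limit of equations, and never solve the equation for $G^n$. The error $G^{n,m}-G^n$, evaluated along the trajectory of $G^{n,m}$, is treated as a forcing term, and $m=m(n)$ is chosen to make these terms square summable. A deterministic energy estimate then bounds all chosen states and controls by \emph{one} square integrable random variable. This bound removes the dependence on the growth constants, puts all trajectories into one random compact set, and dominates the costs. The limit equation is the zero set of a continuous map on path space, so no stochastic integral has to be identified. Stochastic calculus is needed only for the linear heat equation without control.

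The individual tools are classical. Subtracting the linear solution is standard for additive noise\cite{DPZ}, and tightness was derived from a compact convolution operator by G\k{a}tarek and Go\l{}dys\cite{GG}. Our last step takes a joint limit of two solutions and applies pathwise uniqueness. This idea builds on Yamada and Watanabe\cite{YW} and appears in Kaneko and Nakao\cite{KN}, Gy\"ongy and Krylov\cite{GK}, and Bahlali, Mezerdi and Ouknine\cite{BMO}. Describing a solution by a constraint on its joint law with the noise, together with an independence condition, follows Jacod and M\'emin\cite{JM} and Kurtz\cite{Ku}. Our contribution is the reduction of the theorem to these tools.

Two comments concern the scope. First, the itemized hypotheses of the original theorems are listed only in the companion article\cite{SV}, whose full text was not available to us. We therefore state our hypotheses in full and compare them with the setting displayed in the original paper\cite{SVW}, but not with that list or with the details of the companion's proofs. Second, the rate theorem is read for controls with values in the approximating subspace, as are those constructed for it in the original paper. Remark~\ref{rem:proj} shows that it is false without a restriction of this kind.

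Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:results} states the two theorems. Section~\ref{sec:estimates} contains two deterministic lemmas, from which the theorems are derived in Section~\ref{sec:proofs}.

\section{The Feedback Control Problem}\label{sec:setting}

We use the separable Banach spaces
\[
Y:=L^2(0,T;H),\qquad X:=C([0,T];H)\cap L^2(0,T;H^1(\Lambda)),
\]
where $\|v\|_X^2:=\sup_t\|v_t\|^2+\int_0^T\|\nabla v_t\|^2\dd t$. A solution always means an adapted variational solution with paths in $X$. Let $\A$ be the space of progressively measurable controls with $\|\g\|_{\A}^2:=\E\|\g\|_Y^2<\infty$. It is part of the formulation of the problem that each $\g\in\A$ determines a unique state $u^{\g}$.

For a Borel function $G:[0,T]\times H\to H$ and a path $v$, write $G(v)$ for the path $t\mapsto G(t,v_t)$. The set $U_{\mathrm{ad}}$ consists of those $G$ for which the closed loop equation
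\begin{equation}\label{closed}
\dd u^G_t=[\Delta u^G_t+\F(u^G_t)+G(t,u^G_t)]\dd t+\sigma\dd W_t,\qquad u^G_0=u_0,
\end{equation}
has a solution with $G(u^G)\in\A$. If there are several, any one may be fixed. We set $J(G):=J(G(u^G))$.

\begin{assumption}\label{ass:A}
There is a constant $c>0$ such that the following hold.
\begin{itemize}
\item[(A1)] The function $f$ is continuous and, for some $q\in[1,1+2/d]$ and all $a\in\mathbb{R}$,
\[
af(a)\leq c(1+a^2),\qquad |f(a)|\leq c(1+|a|^q).
\]
\item[(A2)] The functions $l,\varphi$ are measurable, and continuous in their last variable. For some nonnegative $\kappa\in L^2([0,T]\times\Lambda)$ and $\bar\kappa\in L^2(\Lambda)$,
\[
|l(t,x,a)|\leq c(\kappa(t,x)^2+a^2),\qquad |\varphi(x,a)|\leq c(\bar\kappa(x)^2+a^2).
\]
\item[(A3)] There is a continuous $G^*\in U_{\mathrm{ad}}$ with $\|G^*(t,v)\|\leq c(1+\|v\|)$ such that $\g^*:=G^*(u^*)$ minimizes $J$ over $\A$, where $u^*:=u^{G^*}$. Pathwise uniqueness holds for \eqref{closed} with $G=G^*$: on any stochastic basis, two solutions driven by the same Wiener process coincide.
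\end{itemize}
\end{assumption}

In the original paper\cite{SVW}, $\F$ maps $L^2(\Lambda)$ into itself. This forces $f$ to grow at most linearly\cite{Kr}, so the bounds in (A1) hold with $q=1$. Condition (A1) also admits the cubic Nagumo term in dimension one. The growth bounds in (A2) are the usual conditions for the cost integrals to be finite on all of $L^2$; differentiability is not required. Condition (A3) is the setting of Section II of that paper, with ``unique strong solution'' understood in its standard sense.

\section{Ansatz Spaces and Main Results}\label{sec:results}

Let $P_n$ be the orthogonal projections onto finite dimensional subspaces $S_n\subset H$, and suppose that $P_nv\to v$ for every $v\in H$. The finitely based approximations of $G^*$ are
\[
G^n(t,v):=P_nG^*(t,P_nv).
\]
They inherit the bound $\|G^n(t,v)\|\leq c(1+\|v\|)$, with the same constant for all $n$.

\subsection{Universal Approximation}

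\begin{definition}\label{def:uap}
A set $\UU\subset U_{\mathrm{ad}}$ has the uniform approximation property with respect to $G^*$ if it contains feedbacks $G^{n,m}$, $n,m\in\mathbb{N}$, such that $\|G^{n,m}(t,v)\|\leq M_n(1+\|v\|)$ with $M_n$ independent of $m$, and
\[
\lim_{m\to\infty}\ \sup_{t\in[0,T],\,\|v\|\leq R}\|G^{n,m}(t,v)-G^n(t,v)\|=0
\qquad\text{for all } n\in\mathbb{N},\ R>0 .
\]
\end{definition}

\begin{theorem}\label{main1}
Let Assumption~\ref{ass:A} hold, and let $\UU\subset U_{\mathrm{ad}}$ have the uniform approximation property with respect to $G^*$. Then
\[
\inf_{G\in\UU}J(G)=\inf_{\g\in\A}J(\g).
\]
\end{theorem}

\begin{example}[Uniqueness Is Needed]
Take $\Lambda=(0,1)$, $\nu=2$, and let $f,l,\varphi,\sigma,u_0$ vanish. Suppose that $\mathbf{1}\in S_n$ and put $G^*(t,v):=2|\langle v,\mathbf{1}\rangle|^{1/2}\mathbf{1}$. The solution $u^*=0$ has the optimal cost $0$, and $\UU:=\{G^*+\mathbf{1}/m\,|\,m\in\mathbb{N}\}$ has the uniform approximation property. For $G\in\UU$, the spatial mean $y$ of $u^G$ solves $y'=2\sqrt{|y|}+1/m$. Hence $y_t\geq t^2$ and $J(G)\geq4T^3/3$.
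\end{example}

\subsection{Convergence Rates}

\begin{assumption}\label{ass:B}
In addition to Assumption~\ref{ass:A}, the following hold for all values of the arguments.
\begin{itemize}
\item[(B1)] $(f(a)-f(b))(a-b)\leq c(a-b)^2$ and $\|G^*(t,v)-G^*(t,w)\|\leq c\|v-w\|$.
\item[(B2)] $|l(t,x,a)-l(t,x,b)|\leq c(\kappa(t,x)+|a|+|b|)|a-b|$, and likewise for $\varphi$ with $\bar\kappa$.
\item[(B3)] $\|P_nv-v\|\leq\gamma_n\|v\|_{H^1(\Lambda)}$ for $v\in H^1(\Lambda)$, where $\gamma_n\to0$.
\end{itemize}
\end{assumption}

\begin{definition}\label{def:lap}
Sets $\UU^{n,m}\subset U_{\mathrm{ad}}$, $m\in\mathbb{N}$, have the Lipschitz approximation property with respect to $G^*$ in dimension $n$ if there are $G^{n,m}\in\UU^{n,m}$, Lipschitz continuous in $v$ uniformly in $t$ and $m$, and radii $0<R^n_m\to\infty$ such that
\begin{equation}\label{eps}
\epsilon^n_m:=\sup_{t\in[0,T],\,\|v\|\leq R^n_m}\|G^{n,m}(t,v)-G^n(t,v)\|^2\longrightarrow0
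\qquad(m\to\infty).
\end{equation}
\end{definition}

\begin{theorem}\label{main2}
Let Assumption~\ref{ass:B} hold, and let $(\UU^{n,m})_{m}$ have the Lipschitz approximation property with respect to $G^*$ in dimension $n$. Put $N^*:=(\E\int_0^T\|\g^*_t\|_{H^1(\Lambda)}^2\dd t)^{1/2}$. Then
\[
\inf_{G\in\UU^{n,m}}J(G)-\inf_{\g\in\A}J(\g)
\leq C(1+N^*)\gamma_n+C_n\Big(\sqrt{\epsilon^n_m}+\frac{1}{R^n_m}\Big),
\]
where $C$ depends on neither $n$ nor $m$, and $C_n$ does not depend on $m$.
\end{theorem}

Since $\inf_mR^n_m>0$, the last term is at most $C_n'\sqrt{\epsilon^n_m+1/R^n_m}$, which is the bound of the original paper\cite{SVW}.

\begin{remark}\label{rem:proj}
The original definition has $P_n(G^{n,m}-G^n)$ inside the norm in \eqref{eps}. The two definitions agree for $S_n$-valued controls. For arbitrary controls, the projected error cannot bound the cost. Indeed, let $f,l,\varphi,G^*$ vanish, let $\nu=2$, and let $\UU^{n,m}$ consist of one constant feedback, equal to a unit vector of $H$ that lies in $H^1(\Lambda)$ and is orthogonal to $S_n$. The projected error is zero for every radius, but the excess cost equals $T$ for all $n$ and $m$.
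\end{remark}

\section{Pathwise Estimates}\label{sec:estimates}

From now on Assumption~\ref{ass:A} is in force. Constants $C$ depend only on the data of the problem. Constants $C_n$ may also depend on $n$ and on the sequence $(G^{n,m})_m$ with its radii, but never on $m$ or $\omega$. We use three textbook facts.

\emph{The heat equation}\cite{Sh}. For $h\in Y$, the problem $w'=\Delta w+h$, $w_0=0$, has a unique solution $Kh:=w\in X$. The linear map $K:Y\to X$ is bounded, and
\begin{equation}\label{energy}
\|w_t\|^2+2\int_0^t\|\nabla w_s\|^2\dd s=2\int_0^t\langle h_s,w_s\rangle\dd s .
\end{equation}
The operator $-\Delta$ has an orthonormal basis of eigenfunctions, with eigenvalues $0=\lambda_1\leq\lambda_2\leq\dots\to\infty$.

\emph{The linear stochastic equation}\cite{LR,DPZ}. The equation
\begin{equation}\label{linear}
z_t=u_0+\int_0^t\Delta z_s\dd s+\sigma W_t
\end{equation}
has a unique solution $z$, which is a Gaussian random element of $X$. By Fernique's theorem,
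\[
Z:=(1+\|z\|_X)^2
\]
has finite moments of all orders.

\emph{Superposition operators}\cite{Kr,LSU}. Let $1\leq\alpha,\beta<\infty$. A function $\psi(y,a)$ that is measurable in $y$, continuous in $a$, and bounded in modulus by $k(y)+C|a|^{\alpha/\beta}$ with $k\in L^\beta$ induces a continuous map $L^\alpha\to L^\beta$. By the Gagliardo-Nirenberg inequality, $X$ embeds continuously into $L^{2+4/d}([0,T]\times\Lambda)$, hence into $L^{2q}([0,T]\times\Lambda)$. Thus (A1) makes $\F:X\to Y$ continuous and bounded on bounded sets. Likewise, (A2) makes $j$ continuous on $X\times Y$, with
\begin{equation}\label{jgrowth}
|j(v,g)|\leq C(1+\|v\|_X^2+\|g\|_Y^2).
\end{equation}

Subtracting \eqref{linear} from \eqref{state}, we see that an adapted process $v$ with paths in $X$ solves the state equation with control $g$ if and only if, almost surely,
\begin{equation}\label{path}
v=z+K(\F(v)+g).
\end{equation}

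\begin{lemma}\label{lem:compact}
The operator $K:Y\to X$ is compact.
\end{lemma}

\noindent\emph{Proof.}
Let $\Pi_N$ be the projection onto the first $N$ eigenfunctions, which commutes with $K$. The operator $K\Pi_N$ is bounded from $Y$ to $H^1(0,T;\Pi_NH)$, so it is compact into $X$ by the Arzel\`a-Ascoli theorem. For $w=K(I-\Pi_N)h$, identity \eqref{energy} gives
\[
\|w\|_X^2\leq3\|h\|_Y\|w\|_Y\leq3\lambda_{N+1}^{-1/2}\|h\|_Y\|w\|_X .
\]
Hence $K\Pi_N\to K$ in operator norm. \eop

\begin{lemma}\label{lem:bound}
Fix a path $z\in X$. Let $v\in X$ and $g,r\in Y$ satisfy \eqref{path} and $\|g_t\|\leq M(1+\|v_t\|)+\|r_t\|$ for almost every $t$. Then
\[
\|v\|_X+\|g\|_Y\leq C_M(Z+\|r\|_Y),
\]
where $C_M$ depends only on $M$ and the data.
\end{lemma}

\noindent\emph{Proof.}
For all real $a,b$ we have
\[
af(a+b)\leq C(1+a^2+|b|^{q+1}).
\]
If $|a|\leq2|b|$, this follows from the second bound in (A1). Otherwise $0<a/(a+b)<2$, and it follows from the first bound applied to $a+b$.

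Since $q+1\leq\min\{2q,4\}$, we have $\int_0^T\!\int_\Lambda|z|^{q+1}\leq CZ^2$. Applying \eqref{energy} to $w:=v-z$ and using $2\langle g_s,w_s\rangle\leq\|g_s\|^2+\|w_s\|^2$, we obtain
\[
\|w_t\|^2+2\int_0^t\|\nabla w_s\|^2\dd s\leq C_M\Big(Z^2+\|r\|_Y^2+\int_0^t\|w_s\|^2\dd s\Big).
\]
Gronwall's inequality bounds $\|w\|_X$, and hence $\|v\|_X$. The hypothesis on $g$ then bounds $\|g\|_Y$. \eop

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{main1}}

Every $G\in\UU$ generates a control in $\A$, so $J(G)\geq J(\g^*)$. It remains to find a sequence in $\UU$ whose costs tend to $J(\g^*)$.

\medskip
\emph{Step 1: One bound for all trajectories.}
Let $u^{n,m}$ be the state of $G^{n,m}$, and put
\[
r^{n,m}:=G^{n,m}(u^{n,m})-G^n(u^{n,m}).
\]
Fix $n$. Lemma~\ref{lem:bound} with $M=M_n$ and $r=0$ gives $\|u^{n,m}\|_X\leq C_nZ$, and therefore also $\|r^{n,m}\|_Y\leq C_nZ$. For almost every $\omega$, the paths $u^{n,m}(\omega)$, $m\in\mathbb{N}$, thus stay in one ball of $H$. By Definition~\ref{def:uap}, $\|r^{n,m}\|_Y\to0$ almost surely as $m\to\infty$. Dominated convergence allows us to choose $m(n)$ with
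\[
\E\|r^{n,m(n)}\|_Y^2\leq2^{-n}.
\]

Write $u^n$, $\g^n$ and $r^n$ for the state, the control and the error term of $G^{n,m(n)}$. Then
\begin{equation}\label{residual}
\g^n=G^n(u^n)+r^n,\qquad \rho:=\Big(\sum_n\|r^n\|_Y^2\Big)^{1/2}\in L^2(\Omega).
\end{equation}
All $G^n$ have the growth constant $c$. A second application of Lemma~\ref{lem:bound}, now with $M=c$ and $r=r^n$, yields
\begin{equation}\label{dominate}
\sup_n\big(\|u^n\|_X+\|\g^n\|_Y\big)\leq C(Z+\rho)\in L^2(\Omega).
\end{equation}

\medskip
\emph{Step 2: One compact set for all trajectories.}
By \eqref{dominate}, the random variable $\eta:=\sup_n\|\F(u^n)+\g^n\|_Y$ is almost surely finite. Let $\mathcal{K}\subset X$ be the closure of the image under $K$ of the closed unit ball of $Y$. This set is compact by Lemma~\ref{lem:compact}, and \eqref{path} gives
\begin{equation}\label{compactset}
u^n\in z+\eta\,\mathcal{K}\qquad\text{for all } n.
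\end{equation}
In particular, $\mathbb{P}(u^n-z\notin R\mathcal{K})\leq\mathbb{P}(\eta>R)$ for all $R>0$. So the laws of $u^n-z$, and hence those of $u^n$, are tight on $X$.

If $(t_n,v_n)\to(t,v)$ in $[0,T]\times H$, then $P_nv_n\to v$, and so $G^n(t_n,v_n)\to G^*(t,v)$. Thus $G^n\to G^*$ uniformly on compact sets. For almost every $\omega$, \eqref{compactset} places all points $(t,u^n_t(\omega))$ in one compact set. Since $r^n\to0$ by \eqref{residual}, it follows that
\begin{equation}\label{defect}
\|\g^n-G^*(u^n)\|_Y\longrightarrow0\qquad\text{almost surely.}
\end{equation}

\medskip
\emph{Step 3: The limit.}
The map $v\mapsto G^*(v)$ is continuous from $X$ to $Y$ by dominated convergence. Hence
\[
D(v,y):=v-y-K(\F(v)+G^*(v))
\]
is continuous from $X\times X$ to $X$. By \eqref{path} and \eqref{defect}, almost surely
\begin{equation}\label{D}
D(u^*,z)=0,\qquad D(u^n,z)=K(\g^n-G^*(u^n))\longrightarrow0 .
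\end{equation}

Through its coordinates in an orthonormal basis, regard $W$ as a random element of the Polish space $C([0,T])^{\mathbb{N}}$. By Step 2 and Prokhorov's theorem, a subsequence of $(u^n,u^*,z,W)$ converges in law to some $(\tilde u,\tilde u^*,\tilde z,\tilde W)$. This limit has three properties.
\begin{itemize}
\item[(i)] The pair $(\tilde z,\tilde W)$ has the law of $(z,W)$. So $\tilde W$ is a cylindrical Wiener process, and $\tilde z$ solves \eqref{linear} with $\tilde W$ in place of $W$.
\item[(ii)] For each $t$, the restriction of $(u^n,u^*,z,W)$ to $[0,t]$ is independent of $(W_s-W_t)_{s\geq t}$. Both are continuous functions of the quadruple, and weak limits of product measures are product measures. Hence $\tilde W$ is a Wiener process for the filtration generated by the limit quadruple. By path continuity, it remains one for the usual augmentation.
\item[(iii)] By \eqref{D} and the continuity of $D$, we have $D(\tilde u,\tilde z)=D(\tilde u^*,\tilde z)=0$ almost surely.
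\end{itemize}
Thus $\tilde u$ and $\tilde u^*$ solve \eqref{closed} for $G^*$ with the same Wiener process, and (A3) gives $\tilde u=\tilde u^*$.

Along the subsequence, $\|u^n-u^*\|_X$ therefore tends to $0$ in law, and hence in probability. Along a further subsequence it does so almost surely, and then $\g^n\to\g^*$ in $Y$ almost surely by \eqref{defect}. Since $j$ is continuous, \eqref{jgrowth}, \eqref{dominate} and dominated convergence give
\[
J(G^{n,m(n)})=\E\,j(u^n,\g^n)\longrightarrow\E\,j(u^*,\g^*)=J(\g^*)
\]
along this subsequence. \eop

\subsection{Proof of Theorem~\ref{main2}}

Here Gronwall's inequality replaces compactness. Splitting the control error as below is a standard device, used for instance by Bokanowski et al.\cite{BCSW} in discrete time.

We may assume that $N^*<\infty$ and ignore the indices with $\epsilon^n_m=\infty$. Then $\epsilon:=\epsilon^n_m$ and $1/R:=1/R^n_m$ are bounded in $m$. Let $G:=G^{n,m}$, $v:=u^G$ and $\g:=G(v)$. Since $\|G(t,0)\|\leq c+\sqrt{\epsilon}$, the uniform Lipschitz bound gives $G$ a linear growth constant independent of $m$. By Lemma~\ref{lem:bound},
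\begin{equation}\label{apriori}
\|v\|_X\leq C_nZ,\qquad\|u^*\|_X+\|\g^*\|_Y\leq CZ .
\end{equation}
Write
\begin{equation}\label{split}
\g-\g^*=[G^n(v)-G^n(u^*)]+r+p,\qquad r:=G(v)-G^n(v),\quad p:=G^n(u^*)-\g^* .
\end{equation}

Using $\mathbf{1}_{\{\|v_t\|>R\}}\leq\|v_t\|/R$ and \eqref{apriori}, we get
\[
\|r_t\|\leq\sqrt{\epsilon}+C_n(1+\|v_t\|)\mathbf{1}_{\{\|v_t\|>R\}}\leq\sqrt{\epsilon}+C_nZ^2/R .
\]
By (B1), we also have $\|p_t\|\leq c\|P_nu^*_t-u^*_t\|+\|P_n\g^*_t-\g^*_t\|$. Together with (B3), \eqref{apriori} and $\|I-P_n\|\leq1$, these bounds give
\begin{equation}\label{rp}
\|r\|_{\A}\leq C_n(\sqrt{\epsilon}+1/R),\qquad
\|p\|_{\A}\leq C\min\{1,(1+N^*)\gamma_n\}.
\end{equation}

Put $\delta:=\|r+p\|_Y$. Apply \eqref{energy} to $w:=v-u^*=K(\F(v)-\F(u^*)+\g-\g^*)$. By (B1) and \eqref{split},
\[
\|w_t\|^2\leq(4c+1)\int_0^t\|w_s\|^2\dd s+\delta^2 .
\]
Gronwall's inequality and \eqref{split} yield $\sup_t\|w_t\|+\|\g-\g^*\|_Y\leq C\delta$. By (B2), the Cauchy-Schwarz inequality and the second bound in \eqref{apriori},
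\[
|j(v,\g)-j(u^*,\g^*)|\leq C(Z+\delta)\delta .
\]
Taking expectations, we arrive at
\[
J(G)-J(\g^*)\leq C(1+\|p\|_{\A})\|p\|_{\A}+C(1+\|r\|_{\A})\|r\|_{\A}.
\]
By \eqref{rp}, the two factors in parentheses are at most $C$ and $C_n$, respectively. Inserting \eqref{rp} for the remaining factors proves the theorem. \eop

\begin{remark}
Both proofs remain valid if $\Delta$ is replaced by a self-adjoint operator $A\leq0$ with compact resolvent, $H^1(\Lambda)$ by its form domain, and $\|\nabla v\|$ by $\|(-A)^{1/2}v\|$. The only further requirement is the embedding of $X$ into $L^{2q}([0,T]\times\Lambda)$. It holds if $q=1$, or if the form domain embeds continuously into $H^1(\Lambda)$, as it does for Dirichlet boundary conditions.
\end{remark}

\section{Conclusion and Outlook}

Under Assumption~\ref{ass:A}, the universal approximation theorem follows from the pathwise bound \eqref{dominate}, the compactness of the heat operator $K$, and uniqueness for the optimal closed loop equation. Under Assumption~\ref{ass:B}, one more application of Gronwall's inequality gives the rate. Additivity of the noise enters through the representation \eqref{path}. Multiplicative noise would require a substitute for it and is not treated here.

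\end{document}
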